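\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,enumitem}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[theo]{Remark}
\newcommand{\bR}{\mathbb R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cL}{\mathcal L}
\newcommand{\sC}{\mathsf C}
\newcommand{\p}{\partial}
\newcommand{\ve}{\varepsilon}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\La}{\Lambda}
\newcommand{\la}{\lambda}
\newcommand{\bp}{\mathbf p}

\title[Range of validity of a higher order Maximum Principle]{On the range of validity of a higher order\\ Pontryagin Maximum Principle\\ for fully actuated constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Cardin, Giannotti and Spiro stated a maximum principle for constraints $x_{(k)}=f(t,x,\dots,x_{(k-1)},u)$ in $\bR^n$ in which the $kn$ classical costates are replaced by a single $\bR^n$-valued multiplier of class $\cC^{k-1}$. We ask for which $f$ this is possible. The principle does not hold for every $f$. For $k,n\geq2$ and smooth $f$ with $\p f/\p u$ surjective, we prove that it holds for all compact control sets, intervals, initial data and costs if and only if $f=g+\phi(t,x,\dot x)\,h(t,x,u)$, with $\phi$ a positive scalar and $g$ in an explicit divergence form. In that case it also holds for merely measurable optimal controls. Under the same assumptions, now with $n\geq1$, we also determine all $f$ for which the classical adjoint system reduces, along every bounded measurable control, to an equation of order $k$ with bounded coefficients for its last component. This second class depends on the parity of $k$.
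\end{abstract}
\maketitle

\section{Introduction}

In \cite{CGS}, building on their theory of controlled Lagrangians \cite{CGS0}, Cardin, Giannotti and Spiro formulated a Pontryagin Maximum Principle (PMP) for the constraints
\begin{equation}\label{sys}
x_{(k)}=f(t,z,u),\qquad z=(x,x_{(1)},\dots,x_{(k-1)}),\qquad x\in\bR^n,
\end{equation}
where $x_{(j)}$ is the $j$-th derivative of $x$. It uses $n$ auxiliary functions instead of $kn$, and it requires the optimal control to be piecewise $\cC^{k-1}$. In \cite[Remark 1.2]{CGS} this is read as a trade between regularity and the number of auxiliary variables.

Here we ask \emph{for which constraints such a saving is possible, and how much regularity of the control it really needs}. The answer depends on the structure of $f$. The principle fails for some very simple polynomial constraints. Among the fully actuated constraints with $n\geq2$ we find exactly those for which it is valid, and for these no regularity of the control is needed.

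\smallskip
Throughout, $k\geq2$ and $f:I\times\Omega\times U\to\bR^n$ is $\cC^\infty$, where $I$ is an open interval, $\Omega$ is a product of $k$ open convex subsets of $\bR^n$ and $U\subset\bR^m$ is open and convex. We call $f$ \emph{fully actuated} if $f_u:=\p f/\p u$ is surjective everywhere. A \emph{Mayer problem for $f$} consists of:
\begin{itemize}[leftmargin=15pt]
\item[--] a compact set $K\subset U$, in which the measurable controls take their values;
\item[--] an interval $[t_0,T]\subset I$ and an initial value $z(t_0)$ such that each control gives a solution of \eqref{sys} on $[t_0,T]$;
\item[--] a terminal cost $\sC(z(T))$ of class $\cC^1$, to be minimised.
\end{itemize}
Set $A_j:=\p f/\p x_{(j)}$. The adjoint system along a controlled curve is
\begin{equation}\label{adj}
\dot\la_j=-\la_{j-1}-A_j^{\top}p\quad(0\leq j\leq k-1),\qquad p:=\la_{k-1},\quad\la_{-1}:=0 .
\end{equation}
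The classical PMP \cite{PBGM,BP} says that if $u_o$ is optimal, with curve $z_o$, and $\la(T)=-d\sC(z_o(T))$, then
\begin{equation}\label{max}
p(t)\cdot f(t,z_o(t),u_o(t))=\max_{u\in K}\ p(t)\cdot f(t,z_o(t),u)\qquad\text{for a.e. }t .
\end{equation}

The principle of \cite{CGS} starts from the Lagrangian $L=p\cdot(x_{(k)}-f)$. Let $D$ be the total derivative on the jets of $(x,p)$, with $u$ treated as a constant, and define
\begin{equation}\label{mom}
\La_{k-1}:=p,\qquad \La_{j-1}:=-D\La_j-A_j^\top p\quad(0\leq j\leq k-1).
\end{equation}
Thus $\La_0,\dots,\La_{k-1}$ are the momenta of $L$, and $\La_{-1}$ is its Euler--Lagrange expression with respect to $x$. Along a piecewise smooth control, let $\wt p$ be the unique piecewise smooth curve \emph{of class $\cC^{k-1}$} which solves the linear problem of order $k$
\begin{equation}\label{EL}
\La_{-1}=0\ \ \text{a.e.},\qquad \La_j\big|_{t=T}=-\frac{\p\sC}{\p x_{(j)}}\quad(0\leq j\leq k-1)
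\end{equation}
(see \cite[Lemma 5.4]{CGS}). We say that $u_o$ \emph{satisfies the Lagrangian PMP} if \eqref{max} holds with $\wt p$ in place of $p$. Theorem 1.1 of \cite{CGS} asserts this for all piecewise smooth optimal controls.\footnote{The terminal conditions listed in the introduction of \cite{CGS} have $\sC$ in place of $-\sC$. That would exchange maxima and minima already for $k=1$, so we regard it as a misprint.}

Put $d:=\lceil k/2\rceil$. We say that a map $g(t,z)$ is \emph{in divergence form} if
\begin{equation}\label{div}
g=\sum_{r=0}^{k-1-d}D^r\big(g_r(t,x,\dots,x_{(d)})\big),
\end{equation}
where the $g_r$ are smooth and, for odd $k$, affine in $x_{(d)}$. For $k=2$ this is no restriction. For $k=3$ it means that $g$ is affine in $x_{(2)}$.

\begin{theo}\label{main1}
Let $f$ be fully actuated and $n\geq2$. The following are equivalent.
\begin{itemize}[leftmargin=22pt]
\item[(a)] In every Mayer problem for $f$ with a linear cost, every piecewise smooth optimal control satisfies the Lagrangian PMP.
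\item[(b)] There are $g$ in divergence form, a smooth map $h$ and a smooth scalar $\phi>0$ such that
\begin{equation}\label{nf1}
f=g(t,z)+\phi(t,x,x_{(1)})\,h(t,x,u).
\end{equation}
\item[(c)] The equation in \eqref{EL} contains no derivative of $x$ of order greater than $k$, the terminal conditions contain none of order greater than $k-1$, and in every Mayer problem for $f$ every measurable optimal control satisfies the Lagrangian PMP.
\end{itemize}
The implication {\rm(b)}$\Rightarrow${\rm(c)} needs neither full actuation nor $n\geq2$.
\end{theo}

In (c), $\wt p$ is the solution of \eqref{EL} in $W^{k,\infty}$, and the single value $u_o(T)$ is normalised to be a maximum point in \eqref{max}.

\smallskip
One may also put the question without choosing a Lagrangian: when is \eqref{adj} itself an equation of order $k$ with bounded coefficients for $p$?

\begin{theo}\label{main2}
Let $f$ be fully actuated and $n\geq1$. The following are equivalent.
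\begin{itemize}[leftmargin=22pt]
\item[(a)] Along every curve whose control is piecewise constant with one switching, every solution of \eqref{adj} has $p\in\cC^{k-1}$.
\item[(b)] There are $g$ in divergence form, a smooth map $h$ and a smooth invertible matrix $G$ such that
\begin{equation}\label{nf2}
f=g(t,z)+\frac{(-1)^d}{2}B\big(x_{(d)},x_{(k+1-d)}\big)+G(t,x,x_{(1)})\,h(t,x,u),
\end{equation}
where the bilinear map $B(\xi,v):=\big(\frac{\p G}{\p x_{(1)}}\xi\big)G^{-1}v$ is symmetric if $k$ is odd, skew-symmetric if $k$ is even, and zero if $k=2$.
\item[(c)] Along every measurable control with values in a compact subset of $U$, the map $\la\mapsto p$ is a bijection from the solutions of \eqref{adj} onto the $W^{k,\infty}$ solutions of an equation $p_{(k)}=\sum_{i<k}c_i(t,z,u)p_{(i)}$, whose smooth matrix coefficients $c_i$ depend only on $f$.
\end{itemize}
\end{theo}

\begin{rem}
Both classes contain the covariant constraints $\nabla_t^{k-1}\dot x=h(t,x,u)$, for any linear connection $\nabla$ (see \S\ref{divsec}). For $n\geq2$ their intersection consists of the fully actuated maps $g+h(t,x,u)$ with $g$ in divergence form, since a nonzero map $B(\xi,v)=\alpha(\xi)v$ is neither symmetric nor skew. Examples of \eqref{nf2} with $B\neq0$ are
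\[
x_{(3)}=\tfrac12x_{(2)}^2+e^{x_{(1)}}u\quad\text{in }\bR,\qquad x_{(4)}=\tfrac12[x_{(2)},x_{(3)}]+u+[x_{(1)},u]\quad\text{in }\bR^3,
\]
where $[\cdot,\cdot]$ is the bracket of the Heisenberg algebra.
\end{rem}

Several of our tools are classical. The adjoint of an equation with rough coefficients has in general to be written with quasi-derivatives \cite{Ze}, which here are the $\la_j$. In that weak sense the Euler--Lagrange equation for $p$, with full time derivatives, holds for every $f$. We use the Helmholtz conditions \cite{Ol} and adapt the known reduction of a Lagrangian to its minimal order \cite{AD,Kr}. Optimality of our test controls comes from an increment formula of Rozonoer's type \cite{Ro}; for general second order theories of local optimality see \cite{ASZ,AM}. Lagrangians with $n$ multipliers for second order systems have recently been developed in \cite{LMO,KLM}. We are not aware of earlier versions of the two classifications.

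\smallskip
After the preliminaries, \S\ref{examples} gives two explicit counterexamples to the Lagrangian PMP. In \S\ref{key} we state the two lemmas which turn their mechanisms into conditions on $f$. The theorems are proved in \S\ref{proof1} and \S\ref{proof2}, and the lemmas in \S\ref{remaining}. Open questions are collected in \S\ref{added}.

\section{Preliminaries}

\subsection{Notational issues}
The \emph{order} of a function of jets is the largest $i$ such that it depends on $x_{(i)}$; derivatives of $p$ are not counted. We write $\bp=(p,p_{(1)},\dots,p_{(k-1)})$, and $\cE(\cL)=\sum_j(-D)^j\,\p\cL/\p x_{(j)}$ for the Euler--Lagrange expression with respect to $x$.

The linearisation in $x$ of an Euler--Lagrange expression is formally self-adjoint \cite[\S5.4]{Ol}. If it is $SD^N+S'D^{N-1}+\cdots$, then comparing it with its adjoint gives
\begin{equation}\label{helm}
S^\top=(-1)^NS,\qquad S'+(-1)^NS'^\top=N\,DS .
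\end{equation}

We use the following fact twice.
\begin{itemize}[leftmargin=22pt]
\item[$(*)$] If $L_1,L_2$ are linear maps, $L_2$ has rank at least $2$, and $L_1w\wedge L_2w=0$ for $w$ in a nonempty open set, then $L_1=cL_2$ for a constant $c$.
\end{itemize}
Indeed, the identity is polynomial, so it holds for all $w$, and $L_1w=c(w)L_2w$ off $\ker L_2$. If $L_2w$ and $L_2w'$ are independent, then $c(w)=c(w+w')=c(w')$. Hence $c$ is constant.

\subsection{Momenta and costates}
Solving \eqref{mom}, we get
\begin{equation}\label{expl}
\La_{k-1-l}=(-1)^lp_{(l)}-\sum_{j=k-l}^{k-1}(-D)^{j-k+l}\big(A_j^\top p\big),\qquad0\leq l\leq k .
\end{equation}
Along a smooth control, $\la_{k-1-l}$ is given by the same formula with $\frac d{dt}$ in place of $D$.

If $\La_j$ has order $i\geq k$, then $\La_{j-1}$ has order $i+1$ and $\p\La_{j-1}/\p x_{(i+1)}=-\p\La_j/\p x_{(i)}$. Therefore
\begin{equation}\label{order}
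\La_{-1}\ \text{has order}\leq k\quad\Longleftrightarrow\quad\La_0,\dots,\La_{k-1}\ \text{have order}\leq k-1 .
\end{equation}
This argument uses only that the matrices $A_j$ in \eqref{mom} have order at most $k$.

Let $\wh D$ be the operator $D$, acting on functions of order at most $k-1$, followed by the substitution $x_{(k)}=f$. Define $\wh\La_j$ by \eqref{mom} with $\wh D$ in place of $D$. Then $\wh\La_j$ is obtained from $\La_j$ by substituting $x_{(k+i)}=\wh D^if$. It equals $(-1)^{k-1-j}p_{(k-1-j)}$ plus a linear combination of lower derivatives of $p$, with coefficients depending on $(t,z,u)$. In particular $\bp\mapsto(\wh\La_0,\dots,\wh\La_{k-1})$ is a triangular isomorphism.

On an arc where the control is constant we have $\la_j=\La_j=\wh\La_j$, and \eqref{adj} is equivalent to $\La_{-1}=0$. Suppose that the control switches at $\tau$ from the constant $u_-$ to the constant $u_+$. Since $\la$ is continuous, $p$ is $\cC^{k-1}$ at $\tau$ if and only if its right jet $\bp$ satisfies
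\begin{equation}\label{jump}
\wh\La_j(\tau,z(\tau),u_+,\bp)=\wh\La_j(\tau,z(\tau),u_-,\bp)\qquad(0\leq j\leq k-1).
\end{equation}

\begin{lem}\label{elim}
Let $0\leq i\leq k-1$ and assume that $\wh\La_i,\dots,\wh\La_{k-1}$ are independent of $u$. Along any measurable control with values in a compact subset of $U$, every solution of \eqref{adj} has $p\in W^{k-i,\infty}$, $\la_j=\wh\La_j$ for $j\geq i$, and $\la_{i-1}=\wh\La_{i-1}$ a.e.
\end{lem}
\begin{proof}
The curve $p=\la_{k-1}$ is Lipschitz. Suppose that $j\geq i$, that $p_{(k-1-j)}$ is Lipschitz and that $\la_j=\wh\La_j$. As $\wh\La_j$ does not involve $u$, the chain rule and \eqref{adj} give $\la_{j-1}=\wh\La_{j-1}$ a.e. If $j-1\geq i$, this identity expresses $p_{(k-j)}$ through Lipschitz functions, and the induction continues.
\end{proof}

\subsection{Maps in divergence form}\label{divsec}

\begin{lem}\label{divlem}
A smooth map $g(t,z)$ is in divergence form if and only if $\cE(p\cdot g)$ has order at most $k$.
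\end{lem}
\begin{proof}
Suppose that
\begin{equation}\label{rep}
g=\sum_{r=0}^{k-1-q}D^rg_r\qquad\text{with all $g_r$ of order}\leq q .
\end{equation}
Since $\cE$ annihilates total derivatives, $\cE(p\cdot g)=\cE(\cL)$ with $\cL=\sum_r(-1)^rp_{(r)}\cdot g_r$. This has order at most $2q$, and its derivative in $x_{(2q)}$ is $(-1)^q\p^2\cL/\p x_{(q)}^2$. So the order is at most $2q-1$ exactly when all $g_r$ are affine in $x_{(q)}$. Taking $q=d$ proves the ``only if'' part.

Conversely, assume that the order is at most $k$. The representation \eqref{rep} is trivial for $q=k-1$. Suppose it holds for some $q>d$, so that $2q-1>k$. Then $g_r=a_rx_{(q)}+b_r$, with $a_r,b_r$ of order at most $q-1$. Put $a=\p\cL/\p x_{(q)}$. Then
\[
0=\frac{\p\,\cE(\cL)_\mu}{\p x^\nu_{(2q-1)}}=(-1)^q\Big(\frac{\p a_\mu}{\p x^\nu_{(q-1)}}-\frac{\p a_\nu}{\p x^\mu_{(q-1)}}\Big).
\]
The $p_{(r)}$ are arbitrary, so each row of each $a_r$ is a closed form in $x_{(q-1)}$. Hence $a_r=\p\psi_r/\p x_{(q-1)}$ with $\psi_r$ of order at most $q-1$. Writing $g_r=D\psi_r+(g_r-D\psi_r)$ gives \eqref{rep} for $q-1$. We thus reach $q=d$. If $k$ is odd, then $2d>k$ and the $g_r$ are affine in $x_{(d)}$.
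\end{proof}

For example, give weight $i$ to $x_{(i)}$ and $p_{(i)}$. In a chart, $\nabla_t^{k-1}\dot x=x_{(k)}-g$, where $g$ is a polynomial of weight $k$ in $x_{(1)},\dots,x_{(k-1)}$. Then $\cE(p\cdot g)$ has weight $k$, so $g$ is in divergence form.

\section{Two counterexamples}\label{examples}

Up to a translation of time, both examples satisfy all the hypotheses of \cite[Theorem 1.1]{CGS}. The coordinates of $\bR^2$ are $(x,y)$ and the components of $\wt p$ are $(\wt p_x,\wt p_y)$.

\subsection{A smooth optimal control}
On $[0,1]$, with zero initial data and $K=[-2,2]$, consider
\[
\ddot x=u,\qquad\ddot y=\tfrac12u^2+u\dot x,\qquad\sC=\dot y+x-\tfrac32\dot x .
\]
Up to a constant, the cost is $\frac12\int(u-t)^2dt+\frac12\big(\int(u-t)\,dt\big)^2$. So $u_o(t)=t$ is the optimal control. Problem \eqref{EL} gives $\wt p_y=-1$ and
\[
\wt p_{x(2)}=0,\qquad \wt p_x(1)=\tfrac32,\qquad \wt p_{x(1)}(1)=2,
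\]
that is, $\wt p_x=2t-\frac12$. The maximum point of $\wt p\cdot f$ is $\wt p_x-\dot x_o=t-\frac12(1-t)^2$. It differs from $u_o(t)$ for all $t<1$. The cause is the term in $\dot u$ which $D$ omits.

\subsection{A switching}
Restoring that term is not enough. On $[-3,1]$, with $\ddot x(-3)=3$, the other initial data zero and $K=[-1,1]$, consider
\[
x_{(3)}=u,\qquad y_{(3)}=\tfrac12\ddot x^2,\qquad\sC=\ddot y+\dot x-\tfrac32\ddot x .
\]
Here no $A_j$ depends on $u$. Let $u_o=\operatorname{sign}t$, so that $\ddot x_o=|t|$. For any other control, an integration by parts gives
\[
\sC(z(1))-\sC(z_o(1))=\int_{-3}^1\Big(\tfrac12(\ddot x-\ddot x_o)^2+\big(t+\tfrac12t|t|\big)(u_o-u)\Big)dt\geq0 .
\]
So $u_o$ is optimal. Problem \eqref{EL} gives $\wt p_y=-1$ and $\wt p_{x(3)}=0$ a.e., with terminal $2$-jet $(\frac32,2,1)$ for $\wt p_x$. Hence $\wt p_x=t+\frac12t^2$. This is positive on $(-3,-2)$, where $u_o=-1$, and the Lagrangian PMP fails. The classical multiplier $t+\frac12t|t|$ is not of class $\cC^2$.

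\section{Two lemmas on the consequences of the Lagrangian PMP}\label{key}

In both lemmas $f$ is fully actuated, $n\geq2$, and condition (a) of Theorem \ref{main1} holds. The first comes from testing (a) on smooth controls, with $K$ a small ball.

\begin{lem}\label{smooth}
The derivative $f_u$ does not depend on $x_{(2)},\dots,x_{(k-1)}$. Moreover, at each point there is a covector $\alpha$ such that $\frac{\p f_u}{\p x_{(1)}}\xi=\alpha(\xi)f_u$ for all $\xi\in\bR^n$.
\end{lem}

The second comes from controls with two switchings, with $K$ a set of three points.

\begin{lem}\label{switch}
Let $\Delta:=f(\tau,z_*,u_+)-f(\tau,z_*,u_-)\neq0$. Then \eqref{jump} holds at $z(\tau)=z_*$ for every $\bp$ with $p\cdot\Delta=0$.
\end{lem}

A maximum condition sees only the direction of $\wt p$, and only along controls that are really optimal. The proofs must overcome both restrictions, and we postpone them to \S\ref{remaining}.

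\section{The proof of Theorem \ref{main1}}\label{proof1}

\subsection{(a) implies (b)}
By Lemma \ref{smooth}, $\alpha=\p\log|f_u|/\p x_{(1)}$, with $|\cdot|$ the Euclidean norm of a matrix. So $\alpha$ is smooth. Differentiate the identity of that lemma in $u$. The symmetry of second derivatives gives
\[
\big(\p_u\alpha(\xi)w'\big)f_uw=\big(\p_u\alpha(\xi)w\big)f_uw'\qquad(w,w'\in\bR^m).
\]
As $f_u$ has rank at least $2$, $\alpha$ is independent of $u$. Fix $u_*\in U$ and put
\[
g:=f|_{u=u_*},\qquad\phi:=|f_u|_{u=u_*},\qquad h:=(f-g)/\phi .
\]
Then $\phi=\phi(t,x,x_{(1)})>0$, and $h_u=f_u/\phi$ depends only on $(t,x,u)$. Since $h$ vanishes at $u_*$, the same is true of $h$.

It remains to show that $g$ is in divergence form. At $u=u_*$ we have $\La_{-1}=(-1)^kp_{(k)}-\cE(p\cdot g)$. By Lemma \ref{divlem} and \eqref{order}, it suffices to prove that every $\La_j$ with $j\geq0$ has order at most $k-1$. Note that, for any $f$ of the form $g+\phi h$,
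\begin{equation}\label{udep}
\La_1,\dots,\La_{k-1}\quad\text{and}\quad\La_0+(p\cdot h)\frac{\p\phi}{\p x_{(1)}}\quad\text{are independent of }u .
\end{equation}

Suppose that $j\geq0$ is the largest index for which $\La_j$ has order at least $k$. By \eqref{mom},
\[
\La_j=-S\,x_{(k)}+(\text{order}\leq k-1),\qquad S:=\frac{\p\La_{j+1}}{\p x_{(k-1)}}\not\equiv0 ,
\]
and the matrix $S=S(t,z,\bp)$ is linear in $\bp$. Fix $(t,z)$. If $p\cdot\Delta=0$, then $p\cdot h$ takes the same value at $u_+$ and $u_-$. So Lemma \ref{switch} and \eqref{udep} give $S\Delta=0$. By full actuation, $\Delta$ can be any small nonzero vector. Thus $S$ vanishes on $p^\perp$. In particular $S=0$ when $p=0$, so $S$ is a linear function of $p$ alone.

The expression $\La_{-1}=\cE(L)$ has order $k+j+1$ and leading coefficient $\pm S$. By \eqref{helm}, applied with $u$ and the curve $p(t)$ fixed, $S^\top=\pm S$. Hence $S(p)=c(p)\,p\otimes p$ for a scalar $c(p)$. For independent $p,p'$, the tensors $p\otimes p$, $p'\otimes p'$ and $(p+p')\otimes(p+p')$ are independent. So $S(p+p')=S(p)+S(p')$ forces $c=0$. This contradicts $S\not\equiv0$.

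\subsection{(b) implies (c), and (c) implies (a)}
Assume \eqref{nf1}. The expression $\cE(\phi\,p\cdot h)$ has order at most $2\leq k$. So Lemma \ref{divlem} and \eqref{order} give the claims on the orders in (c), and $\wh\La_j=\La_j$ for $j\geq0$.

Let $u_o$ be a measurable optimal control and $\la$ its classical costate. By \eqref{udep} and Lemma \ref{elim} with $i=1$, we have $p\in W^{k-1,\infty}$, $\la_j=\La_j$ for $j\geq1$, and $\la_0=\La_0$ a.e. Since $\phi>0$, \eqref{max} says that
\[
p(t)\cdot h(t,x_o(t),u_o(t))=\mathsf M(t):=\max_{u\in K}\ p(t)\cdot h(t,x_o(t),u)\qquad\text{a.e.}
\]
The function $\mathsf M$ is Lipschitz, and by \eqref{udep} the control enters $\La_0$ only through it. So $\la_0=\La_0$ shows that $p_{(k-1)}$ is Lipschitz. With our normalisation of $u_o(T)$, the identity $\la_0=\La_0$ also holds at $T$.

For a.e. $t$, the function $t'\mapsto\mathsf M(t')-p(t')\cdot h(t',x_o(t'),u_o(t))$ is differentiable at $t$ and has a minimum there. Hence $\dot{\mathsf M}=D(p\cdot h)$ a.e. It follows that $\dot\la_0=D\La_0$, and then $\La_{-1}=0$ a.e. by \eqref{adj}. So $p$ solves \eqref{EL}, which is a linear problem with bounded coefficients. By uniqueness $\wt p=p$, and (c) follows from \eqref{max}.

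Finally, if $u_o$ is piecewise smooth and optimal, its left limit at $T$ is a maximum point in \eqref{max} by continuity. So (c) implies (a). \qed

\section{The proof of Theorem \ref{main2}}\label{proof2}

By \eqref{jump}, condition (a) is equivalent to
\begin{itemize}[leftmargin=26pt]
\item[(a$'$)] $\wh\La_0,\dots,\wh\La_{k-1}$ are independent of $u$.
\end{itemize}
If (a$'$) holds, Lemma \ref{elim} with $i=0$ shows that $\la\mapsto p$ maps the solutions of \eqref{adj} injectively to $W^{k,\infty}$ solutions of $\wh\La_{-1}=0$. Both spaces have dimension $kn$, so (c) holds. Clearly (c) implies (a). It remains to prove that (a$'$) is equivalent to (b).

\smallskip\noindent
\emph{Step 1: separating the control.} Assume (a$'$), and differentiate $\wh\La_{j-1}=-\wh D\wh\La_j-A_j^\top p$ in $u$, for $j\geq1$. We get
\[
(\p_uA_j\,w)^\top p=-\frac{\p\wh\La_j}{\p x_{(k-1)}}f_uw .
\]
So there are smooth bilinear maps $B_j$, depending only on $(t,z)$, with
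\begin{equation}\label{par}
\frac{\p(f_uw)}{\p x_{(j)}}\,\xi=B_j(\xi,f_uw)\quad(1\leq j\leq k-1),\qquad B_{k-1}=0 .
\end{equation}
Fix a value $y_*$ of $y=(x_{(1)},\dots,x_{(k-1)})$. Let $G(t,z)$ be the fundamental matrix of the linear system \eqref{par} along the segment from $y_*$ to $y$, and let $h:=f|_{y=y_*}$. Then $f_u=Gh_u$, so that
\begin{equation}\label{sep}
f=\gamma(t,z)+G(t,z)\,h(t,x,u),\qquad B_j(\xi,v)=\Big(\frac{\p G}{\p x_{(j)}}\xi\Big)G^{-1}v .
\end{equation}
We use the last formula also to define $B_0$.

\smallskip\noindent
\emph{Step 2: a criterion.} Let $f$ be any fully actuated map of the form \eqref{sep}. Put
\[
\bar A_j\xi:=\frac{\p\gamma}{\p x_{(j)}}\xi+B_j(\xi,x_{(k)}-\gamma),\qquad\ell:=D^k-\sum_{j=0}^{k-1}\bar A_jD^j .
\]
Define $\bar\La_j$ by \eqref{mom} with $\bar A_j$ in place of $A_j$. Then $E:=\bar\La_{-1}=\ell^*p$, where $\ell^*$ is the formal adjoint. We claim that \emph{{\rm(a$'$)} holds if and only if $E$ has order at most $k$}.

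For $j\geq1$ we have $\bar A_j=A_j$ when $x_{(k)}=f$. So if $\bar\La_j=\wh\La_j$, then $\bar\La_{j-1}$ has order at most $k$, is affine in $x_{(k)}$, and becomes $\wh\La_{j-1}$ when $x_{(k)}=f$. Since $f(t,z,U)$ is open, $\wh\La_{j-1}$ is independent of $u$ if and only if $\bar\La_{j-1}$ is independent of $x_{(k)}$, and in that case the two coincide. The claim follows by descending induction and \eqref{order}.

\smallskip\noindent
\emph{Step 3: the Helmholtz conditions.} Assume that $E$ has order at most $k$. The linearisation of $F:=G^{-1}(x_{(k)}-\gamma)$ is $G^{-1}\ell$. Hence, for a fixed curve $\pi(t)$, the expression $\cE(\pi\cdot F)$ is $E$ evaluated at $p=(G^\top)^{-1}\pi$. A variation $\xi$ of $x$ changes this $p$ by $-\sum_jb_jD^j\xi$, where the matrices $b_j$ are defined by $v\cdot b_j\xi=p\cdot B_j(\xi,v)$. Therefore the operator
\[
\ell^*\circ\sum_jb_jD^j
\]
differs from a self-adjoint one by a differential operator of degree at most $k$.

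Suppose that some $B_j$ with $j\geq1$ is not identically zero, and let $J$ be the largest such index. Put $N=k+J$. Up to the factor $(-1)^k$, the operator above is
\[
b_JD^N+\big(k\,Db_J+b_{J-1}+\bar A_{k-1}^\top b_J\big)D^{N-1}+\cdots .
\]
The first identity in \eqref{helm} gives $b_J^\top=(-1)^Nb_J$. If $J\geq2$, then $N-1>k$ and the second identity applies too. At a jet with $p=0$ it reads $2k\,Db_J=N\,Db_J$, where $Db_J$ is the matrix of $p_{(1)}\cdot B_J$. As $N<2k$ and $p_{(1)}$ is arbitrary, $B_J=0$, a contradiction.

Thus $G=G(t,x,x_{(1)})$, and $B:=B_1$ satisfies $B(\xi,v)=(-1)^{k+1}B(v,\xi)$. If $k=2$, then $B=0$ by \eqref{par}.

\smallskip\noindent
\emph{Step 4: the uncontrolled part.} Let $f$ be as in \eqref{sep}, with $G$ and $B$ as at the end of Step 3. Write $\equiv$ for equality modulo terms of order at most $k$. From the definition of $\bar A_j$,
\[
E\equiv-\cE(p\cdot\gamma)+p\cdot B(\cdot,x_{(k+1)}).
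\]
Let $d'=k+1-d$ and $\gamma_B=\frac{(-1)^d}2B(x_{(d)},x_{(d')})$. For $k\geq3$ we have $2\leq d\leq d'\leq k-1$. So the terms of $\cE(p\cdot\gamma_B)$ which involve derivatives of $B$ have order at most $k$, and
\[
\cE(p\cdot\gamma_B)\equiv\tfrac12\,p\cdot\big(B(\cdot,x_{(k+1)})+(-1)^{k+1}B(x_{(k+1)},\cdot)\big)=p\cdot B(\cdot,x_{(k+1)}).
\]
For $k=2$ this is trivial. Hence $E\equiv-\cE\big(p\cdot(\gamma-\gamma_B)\big)$. By Step 2 and Lemma \ref{divlem}, (a$'$) holds if and only if $g:=\gamma-\gamma_B$ is in divergence form. Together with Steps 1--3, this proves both implications. \qed

\section{The proofs of Lemma \ref{smooth} and Lemma \ref{switch}}\label{remaining}

\subsection{Test problems on short intervals}
Let $\la$ solve \eqref{adj} along $(z_o,u_o)$, and take the linear cost $\sC(z)=-\la(T)\cdot z$. Let $(z,u)$ be another controlled curve with the same initial value. Then
\[
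\frac d{dt}\big(\la\cdot(z-z_o)\big)=p\cdot\big(f(t,z,u)-f(t,z_o,u_o)-f_z(t,z_o,u_o)(z-z_o)\big).
\]
The last bracket is $f(t,z_o,u)-f(t,z_o,u_o)+O\big(|z-z_o|^2+|z-z_o||u-u_o|\big)$. By Gronwall's lemma, $|z-z_o|=O(\|u-u_o\|_{L^1})$. So
\begin{equation}\label{incr}
\sC(z(T))-\sC(z_o(T))\geq\int_{t_0}^Tp\cdot\big(f(t,z_o,u_o)-f(t,z_o,u)\big)dt-C\|p\|_\infty\|u-u_o\|_{L^1}^2 .
\end{equation}
We apply this on intervals of length $O(\ve)$, to curves through a fixed point $(\tau,z_*)$ and controls in a fixed compact set. For small $\ve$ all competing curves exist and stay near $z_*$, and $C$ is uniform.

Put $t=\tau+\ve s$ and $\mu_j=\ve^{k-1-j}\la_j$, and denote $\p_s$ by a prime. Then \eqref{adj} becomes
\begin{equation}\label{scaled}
\mu_j'=-\mu_{j-1}-\ve^{k-j}A_j^\top p,\qquad p=\mu_{k-1}.
\end{equation}
Given an $\bR^n$-valued polynomial $P(s)$ of degree less than $k$, the \emph{costate with data $P$} is the solution with $\mu_j(0)=(-\p_s)^{k-1-j}P(0)$. It satisfies $p=P+O(\ve)$ and $p'=P'+O(\ve)$, uniformly for bounded $s$ and $P$.

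\subsection{The proof of Lemma \ref{smooth}}
If no $A_j$ with $j\geq1$ depends on $u$, there is nothing to prove. Otherwise let $J\geq1$ be the largest index with $\p_uA_J\not\equiv0$, and put $\nu=k-J\geq1$. Fix a point $(\tau,z_*,u_*)$, a vector $w$ with $v:=f_uw\neq0$ there, and a nonzero $a\perp v$. We study the matrix
\[
M:=(\p_uA_J\,w)^\top\quad\text{at }(\tau,z_*,u_*).
\]

\smallskip\noindent
\emph{Step 1: the optimal controls.} Choose a subspace $W\ni w$ on which $f_u$ is bijective at this point. Let $K$ be a closed ball of small radius $\rho$ in $u_*+W$, with $u_*\in\p K$ and with outer normal at $u_*$ along $(f_u|_W)^\top a$.

For $(t,z,p)$ near $(\tau,z_*,a)$, the function $\psi=p\cdot f(t,z,\cdot)$ on $K$ has gradient bounded away from zero. If $\nabla\psi(\bar u)$ is an outer normal at $\bar u\in\p K$, then
\[
\psi(\bar u)-\psi(u)\geq\Big(\frac{|\nabla\psi(\bar u)|}{2\rho}-C\Big)|u-\bar u|^2\geq|u-\bar u|^2\qquad(u\in K),
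\]
provided $\rho$ is small. So $\psi$ has a unique maximum point $u^*(t,z,p)\in\p K$, with this quadratic growth, and $u^*(\tau,z_*,a)=u_*$. The map $u^*$ is smooth by the implicit function theorem.

Let $H$ be the negative definite Hessian of $a\cdot f(\tau,z_*,\cdot)|_{\p K}$ at $u_*$. The vector $w$ is tangent to $\p K$, because $a\perp v$. Choose $b\in\bR^n$ with
\begin{equation}\label{b}
b\cdot f_uw'=-H(w,w')\qquad\text{for all }w'\in T_{u_*}\p K .
\end{equation}
Then $\p_pu^*\,b=w$ and $b\cdot v>0$. In particular $a$ and $b$ are independent. Note that $b+a$ also satisfies \eqref{b}.

Let $P=a+sb$. Solve \eqref{sys} and \eqref{scaled} with $u=u^*(t,z,p)$, $z(\tau)=z_*$ and costate data $P$. For some $s_0>0$ the solution is smooth in $(s,\ve)$ for $|s|\leq s_0$ and small $|\ve|$. At $\ve=0$ it is $z=z_*$, $p=P$. Since $\|u-u_o\|_{L^1}^2\leq2s_0\ve\|u-u_o\|_{L^2}^2$, \eqref{incr} shows that for small $\ve>0$ its control $u_o$ is optimal on each interval $-s_0\leq s\leq s_1$ with $|s_1|<s_0$, for the corresponding linear cost.

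Let $\wt p$ be the solution of \eqref{EL} for this problem. By (a), $u_o$ maximises $\wt p\cdot f$ on $K$. So $\wt p$ annihilates $f_u(T_{u_o}\p K)=p^\perp$. Hence $\delta:=\wt p-p$ satisfies $\delta\wedge p=0$.

\smallskip\noindent
\emph{Step 2: the limit $\ve\to0$.} Write $\La_j[\delta]$ for $\La_j$ evaluated on $\delta$. Comparing \eqref{EL} and \eqref{expl} with the formula for $\la_{k-1-l}$, we get
\begin{equation}\label{diff}
\La_{k-1-l}[\delta]=-\sum_{j=k-l}^{J}\Big(\big(-\tfrac d{dt}\big)^{j-k+l}-(-D)^{j-k+l}\Big)\big(A_j^\top p\big).
\end{equation}
This holds at $s=s_1$ for $l<k$, and for all $s$ when $l=k$. The terms with $j>J$ are absent because these $A_j$ do not depend on $u$.

We have $z=z_*+\ve Z(s,\ve)$ with $Z$ smooth, and $D$ does not differentiate the control. So $(\ve D)^iA_j=O(\ve)$ for $i\geq1$. Put $\cA(s):=A_J\big(\tau,z_*,u^*(\tau,z_*,P(s))\big)^\top$, so that $\cA'(0)=M$. Multiply \eqref{diff} by $(-\ve)^l$. The left side becomes $\p_s^l\delta+\sum_{i<l}O(\ve)\,\p_s^i\delta$. The right side is zero for $l<\nu$, and for $l=\nu+i$ it becomes
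\[
-(-\ve)^\nu\big(\p_s^i(\cA P)-\cA\,\p_s^iP+O(\ve)\big).
\]
By continuous dependence for linear equations, $-(-\ve)^{-\nu}\delta$ converges to the function $Y(s;s_1)$ determined by the following conditions: $\p_s^lY=0$ at $s_1$ for $l<\nu$, and
\[
\p_s^{\nu+i}Y=\p_s^i(\cA P)-\cA\,\p_s^iP
\]
at $s_1$ for $0\leq i<J$, and identically for $i=J$. Moreover $Y\wedge P=0$ for $-s_0\leq s\leq s_1$. We now vary the terminal time and obtain
\begin{equation}\label{wedge}
\frac{\p Y}{\p s_1}(s;0)\wedge(a+sb)=0\qquad(-s_0<s<0).
\end{equation}

\smallskip\noindent
\emph{Step 3: the case $J\geq2$.} Since $P''=0$, we have $\p_s^\nu Y=(\cA(s)-\cA(s_1))P(s)$. Integrating $\nu$ times from $s_1$ and then differentiating in $s_1$,
\[
\frac{\p Y}{\p s_1}(s;0)=-\frac{s^\nu}{\nu!}\Big(Ma+\frac s{\nu+1}Mb\Big).
\]
Comparing powers of $s$ in \eqref{wedge} gives $Ma=ca$ and $Mb=(\nu+1)cb$ for some number $c$. The same argument with $b+a$ in place of $b$ gives $M(b+a)=(\nu+1)c(b+a)$. Hence $c=0$ and $Ma=Mb=0$.

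As $a\in v^\perp$ was arbitrary and $b\cdot v>0$, we get $M=0$. This holds at every point and for every $w\notin\ker f_u$. So $\p_uA_J\equiv0$, contrary to the choice of $J$.

\smallskip\noindent
\emph{Step 4: the case $J=1$.} Now $\p_s^kY=\cA'P$, and the $(k-1)$-jet of $Y$ at $s_1$ vanishes. So
\[
\frac{\p Y}{\p s_1}(s;0)=-\frac{s^{k-1}}{(k-1)!}\,Ma,
\]
and \eqref{wedge} gives $Ma=0$ for all $a\perp v$. This means that $(\p_uA_1\,w)\xi\wedge f_uw=0$ for all $\xi$ and $w$. For each $\xi$, fact $(*)$ gives the number $\alpha(\xi)$, which is clearly linear in $\xi$. \qed

\subsection{The proof of Lemma \ref{switch}}
Let $z_o$ be the curve through $(\tau,z_*)$ with control $u_-$ before $\tau$ and $u_+$ after $\tau$. Let $V$ be the space of solutions of \eqref{adj} along it with $p(\tau)\cdot\Delta=0$. For $\la\in V$, let $\wt p$ be the $\cC^{k-1}$ solution of $\La_{-1}=0$ which equals $p$ for $t\geq\tau$. It depends linearly on $\la$. By \eqref{jump}, we must show that $\wt p=p$ near $\tau$.

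\smallskip\noindent
\emph{Step 1: a second switching.} Choose $a\neq0$ with $a\perp\Delta$ and put $P_*=a+s\Delta$. By full actuation there is a smooth map $\upsilon(t,z,\eta)$, defined near $(\tau,z_*,0)$, with
\[
f(t,z,\upsilon(t,z,\eta))=f(t,z,u_-)+\eta .
\]
Since $a$ and $\Delta$ are independent, there is a small $\eta_*$ with $P_*(-1)\cdot\eta_*=0$ and $\Delta\cdot\eta_*<0$. Fix a small open ball $\mathcal N$ around $\eta_*$.

Let $\sigma=\tau-\ve$ with $\ve>0$ small, and let $\la\in V$ have data $P$ close to $P_*$. Then the hyperplane $p(\sigma)^\perp$ meets $\mathcal N$. For $\eta$ in this intersection, put $u_\eta=\upsilon(\sigma,z_o(\sigma),\eta)$ and $K=\{u_\eta,u_-,u_+\}$. On $[\tau-2\ve,\tau+\ve]$ let $u_o$ take the values $u_\eta,u_-,u_+$ in this order, with switchings at $\sigma$ and $\tau$. Continue $z_o$, $\la$ and $\wt p$ backwards from $\sigma$ with the new control. Consider the switching functions
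\[
\varphi_+=p\cdot\big(f(t,z_o,u_+)-f(t,z_o,u_-)\big),\qquad\varphi_\eta=p\cdot\big(f(t,z_o,u_\eta)-f(t,z_o,u_-)\big).
\]
They vanish at $\tau$ and at $\sigma$, respectively. For a fixed $c>0$ they satisfy, a.e. on $-2\leq s\leq1$,
\[
\varphi_+'=P'\cdot\Delta+O(\ve)\geq c,\qquad\varphi_\eta'=P'\cdot\eta+O(\ve)\leq-c .
\]
So wherever $u(t)\neq u_o(t)$, the integrand in \eqref{incr} is at least $\frac c\ve\operatorname{dist}(t,\{\sigma,\tau\})$. If this happens on a set of measure $\theta$, the right side of \eqref{incr} is at least $\frac c{8\ve}\theta^2-C'\theta^2$. Hence $u_o$ is optimal for all small $\ve$, uniformly in $P$ and $\eta$.

The control is constant on the last arc, so the solution of \eqref{EL} for this problem is $\wt p$. By (a), the continuous function $\wt p\cdot\big(f(t,z_o,u_\eta)-f(t,z_o,u_-)\big)$ is nonnegative before $\sigma$ and nonpositive just after $\sigma$. Thus $\wt p(\sigma)\cdot\eta=0$. The vector $\wt p(\sigma)$ does not depend on $\eta$, and the admissible $\eta$ span $p(\sigma)^\perp$. Therefore $\wt p(\sigma)\wedge p(\sigma)=0$.

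\smallskip\noindent
\emph{Step 2: from directions to vectors.} For each fixed small $\ve$, the last identity holds for $\la$ in a nonempty open subset of $V$. Let $V_0\subset V$ consist of the costates with data $P=s^{k-1}e$, $e\in\bR^n$. On $V_0$ we have $p(\sigma)=(-1)^{k-1}e+O(\ve|e|)$, so $\la\mapsto p(\sigma)$ has rank $n\geq2$. By $(*)$, $\wt p(\sigma)=c(\sigma)p(\sigma)$ on all of $V$, with $c(\sigma)$ independent of $\la$.

For $\la\in V_0$ we have $\la_j(\tau)=0$ for $j\geq1$. By triangularity, both one-sided jets of $p$ at $\tau$ equal $(0,\dots,0,(-1)^{k-1}\la_0(\tau))$. So $\wt p=p$ on $V_0$, and $c(\sigma)=1$. This holds for all $\sigma<\tau$ close to $\tau$. Hence $\wt p=p$ near $\tau$ for every $\la\in V$. \qed

\section{Suggested investigations}\label{added}

\subsection{Scalar and underactuated constraints}
The assumption $n\geq2$ cannot be dropped from Theorem \ref{main1}. Let $n=m=1$, $k=2$ and $f_u\neq0$. If $\la\neq0$, the zeros of $p$ are isolated, and an optimal control is constant between them. At such a zero, $\dot p=-\la_0-A_1p$ is continuous. So $\wt p=p$, and condition (a) holds for every such $f$. It would be interesting to have normal forms for $n=1$ and $k\geq3$, for underactuated constraints, and for one fixed set $K$.

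\subsection{Regularity along optimal controls only}
Theorem \ref{main2} concerns all solutions of \eqref{adj}. One may ask instead that $p\in W^{k,\infty}$ only for the costates of optimal controls. Both \eqref{nf1} and \eqref{nf2} have this property, the first because of the maximum condition and the second because of an algebraic cancellation. We do not know a normal form for the whole class, in which the two mechanisms may interact.

\end{document}
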